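# The Limits of Model Averaging in Federated Learning with Packet Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rodio et al. showed that Federated Learning (FL) reaches the optimal model over lossy channels if the server takes a pseudo-gradient step instead of averaging the received models. This paper determines when averaging can be kept. We study all rules that output a convex combination of the received models, with a common learning rate of at most $1/L$ chosen before each round's losses are known. Objectives are $L$-smooth and strongly convex, and loss patterns are iid over rounds. The number of rounds needed to come within distance $\varepsilon$ of the optimum is governed by a Hall condition: every set of clients must be heard in a share of the nonempty rounds at least equal to its weight. With stochastic gradients, this number is $\Theta(\varepsilon^{-2})$ if the condition holds and $\exp(\Theta(\varepsilon^{-2}))$ otherwise. With exact gradients and at least two local steps, it is $\Theta(\varepsilon^{-1})$ if the condition is strict, $\Theta(\varepsilon^{-3/2})$ if it holds with exactly one equality, and $\exp(\Theta(\varepsilon^{-1}))$ if it fails. Constants depend on the channel and the problem parameters. The lower bounds hold even for a server that knows all the objectives.**

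***Index Terms*—Federated Learning, Packet Loss, Lower Bounds.**

## I. Introduction

In FL, clients train copies of a model on their own data and a server merges the results. `FedAvg` [1] merges them by averaging. Over a wireless network some copies never arrive, and the average of the rest favors clients with good channels.

Rodio et al. [2] removed this bias by giving up model averaging. Their algorithm, `UPGA-PL`, adds reweighted client updates to the current model and converges at rate $O(1/t)$ despite asymmetric losses. They contrast it with two direct aggregation rules that keep a residual error.

Many other averages are possible. The server could favor rarely heard clients, inspect the models, or adapt the learning rate to past losses. We therefore ask *how fast the best possible model averaging rule converges over a given lossy channel*.

For smooth, strongly convex objectives, iid loss patterns, and a bounded learning rate common to all clients, our contributions are the following:

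- With stochastic gradients, averaging matches the order of convergence of `UPGA-PL` exactly when a Hall condition holds. Otherwise every averaging rule needs exponentially many rounds.
- With exact gradients and at least two local steps, we give matching bounds on both sides of this threshold, and on the threshold when a single constraint is tight. There the optimal number of rounds is $\Theta(\varepsilon^{-3/2})$, attained by using the learning rate as a gambler's stake. We also find the corresponding exponents for one local step.
- For SGD with replacement on two functions, step sizes chosen *before* each sample is drawn can reach mean squared error $T^{-4/3}$, up to a logarithmic factor. No choice of step sizes at most $1/L$ has a better exponent.

## II. Problem Description and Background

Clients $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, minimize

$$F(w)=\sum_{k\in\mathcal K}\alpha_kF_k(w),\tag{1}$$

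where the weights $\alpha_k>0$ sum to one. The minimizer is $w^*$. We write $e_k$ for a standard basis vector, $\alpha_{\min}=\min_k\alpha_k$, and $x(S)=\sum_{k\in S}x_k$ for $x\in\mathbb R^K$.

In round $t$, the server announces a model $w_t$ and a learning rate $\eta_t$. Client $k$ starts at $w^k_{t,0}=w_t$ and takes $E$ steps

$$w^k_{t,j+1}=w^k_{t,j}-\eta_t\,\hat\nabla F_k(w^k_{t,j}),\tag{2}$$

where $\hat\nabla F_k$ is a stochastic gradient. After downlink and uplink losses, the server holds the models of a set $\mathcal P_t\subseteq\mathcal K$. The rules `DMA-PL` [3] and `UPGA-PL` [2] are, respectively,

$$w_{t+1}=\frac{\sum_{k\in\mathcal P_t}\alpha_kw^k_{t,E}}{\alpha(\mathcal P_t)},\qquad w_{t+1}=w_t+\sum_{k\in\mathcal P_t}\frac{\alpha_k}{1-p_k}(w^k_{t,E}-w_t),$$

where $p_k$ is the loss probability of client $k$. For independent losses and bounded gradients, [2, Theorem 1] implies that `UPGA-PL` comes within distance $\varepsilon$ of $w^*$ in $O(\varepsilon^{-2})$ rounds.

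An **averaging rule** is any procedure that chooses $\eta_t\in[0,\bar\eta]$ before $\mathcal P_t$ is drawn and then sets

$$w_{t+1}=\sum_k\beta_{t,k}\,w^k_{t,E},\qquad \beta_t\text{ a probability vector supported on }\mathcal P_t.\tag{3}$$

Both choices may be randomized and may use everything observed so far. The class includes `DMA-PL`, all its normalized reweightings, the geometric median, and the selection of one received model. If nothing arrives, the model is unchanged. We delete such rounds, which changes round counts by a constant factor, and assume $\mathcal P_t\ne\emptyset$ from now on.

The bias of particular rules under uneven participation is well documented [4]–[6]. The closest work is FedAVOT [7], which computes memoryless weights with $\mathbb E\beta_t=\alpha$ by optimal transport and identifies Hall-type inequalities as the condition for their existence. Achievable participation rates are also studied in [8], and the same inequalities describe the stability region of queues with random connectivity [9]. The condition itself is therefore known. To our knowledge, the converse for all averaging rules and the optimal rates on and beyond the threshold are new.

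## III. Proposed Algorithm and Matching Lower Bounds

Let $\rho(S)=\mathbb P(\mathcal P_t\cap S\ne\emptyset)$. No averaging rule can give $S$ more than weight $\rho(S)$ in expectation.

**Definition 1.** The *margin* of the channel is

$$\delta=\min_{\emptyset\ne S\subsetneq\mathcal K}\big(\rho(S)-\alpha(S)\big).$$

A nonempty proper subset $S$ is *tight* if $\rho(S)=\alpha(S)$. The channel is *critical* if $\delta=0$. It is *simply critical* if, in addition, there is a tight set $S$ and no other tight set except possibly $\mathcal K\setminus S$.

Our server keeps a ledger of the excess weight each client has received. With $h_t=E\eta_t$, the ledger is

$$d_1=0,\qquad d_{t+1}=d_t+h_t(\beta_t-\alpha).\tag{4}$$

If $\delta>0$, it suffices to adopt the model of the received client with the smallest entry. We call this the *greedy choice*. It is the longest-connected-queue policy of [9], and the speedup from a balanced ledger is familiar from example ordering in SGD [10].

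On a critical channel, even full priority for a tight set $S$ only makes $d_t(S)$ a martingale. The server can still steer it through the learning rate. When $d_t(S)$ leaves a narrow band, the server stakes the step size that one favorable round would need to return it to zero, and raises the stake after each failure. This is the classical doubling strategy of gambling (see [11]).

**Algorithm 1: one stage on a simply critical channel**

*Input:* tight set $S$, length $n$, budget $\theta$. Set $h=2/(\mu n)$, $b=\mu\theta/12$, and $d=0$, where $\mu$ is the strong convexity constant. Repeat for up to $2n$ base rounds:

1. If $d(S)\ge b$, set $h_t=d(S)/\alpha(S)$. If $d(S)\le-b$, set $h_t=-d(S)/(1-\alpha(S))$. Otherwise set $h_t=h$ (a *base round*).
2. Announce $\eta_t=h_t/E$ and receive the models of $\mathcal P_t$.
3. Let $k$ minimize $d_k$ over $\mathcal P_t\cap S$, or over $\mathcal P_t$ if that set is empty.
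4. Set $w_{t+1}=w^k_{t,E}$ and $d\leftarrow d+h_t(e_k-\alpha)$.

Appendix B gives the stopping rule, which enforces $\eta_t\le\bar\eta$, and chains the stages.

### A. Convergence Analysis

Fix $0<\mu<L$, $0<\bar\eta\le1/L$, $\zeta,R>0$, and $\sigma\ge0$.

**Assumption 1.** *Every $F_k$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2.** *Stochastic gradients use fresh samples, independent of the channel. They are unbiased and have variance at most $\sigma^2$.*

**Assumption 3.** *$\sum_k\alpha_k\|\nabla F_k(w^*)\|^2\le\zeta^2$ and $\|w_1-w^*\|\le R$.*

**Assumption 4.** *The sets $\mathcal P_t$ are iid, $\rho(\{k\})>0$ for all $k$, and $\mathbb P(\mathcal P_t=\mathcal K)<1$.*

Assumption 4 allows any correlation among clients within a round.

Let $N(\varepsilon)$ be the least $T$ such that some averaging rule stops at a time $\tau\le T$ with $\mathbb P(\|w_\tau-w^*\|\le\varepsilon)\ge3/4$ on every instance, in every dimension. Asymptotics refer to $\varepsilon\to0$. Constants may depend on the parameters above, on $E$ and $\alpha$, and on the channel.

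**Theorem 1** (Exact gradients)**.** *Let Assumptions 1–4 hold with $\sigma=0$. Put $\pi=\mathbb P(\mathcal P_t=\mathcal K)$ if $E=1$, and $\pi=0$ if $E\ge2$. For $\pi>0$, put $r=\ln\pi/\ln(1-\bar\eta\mu)$. Then $N(\varepsilon)$ is as follows.*

| Channel | $\pi=0$ | $\pi>0$ |
|---|---|---|
| $\delta>0$ | $\Theta(\varepsilon^{-1})$ | $\varepsilon^{-\min\{1,r\}+o(1)}$ |
| simply critical | $\Theta(\varepsilon^{-3/2})$ | $\varepsilon^{-\min\{3/2,r\}+o(1)}$ |
| $\delta<0$ | $\exp(\Theta(\varepsilon^{-1}))$ | $\varepsilon^{-r+o(1)}$ |

*On every other critical channel, the lower bounds of the middle row hold, and $N(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\gamma<2$.*

**Theorem 2** (Stochastic gradients)**.** *Let Assumptions 1–4 hold with $\sigma>0$ and any $E\ge1$. Then $N(\varepsilon)=\Theta(\varepsilon^{-2})$ if $\delta\ge0$, and $N(\varepsilon)=\exp(\Theta(\varepsilon^{-2}))$ if $\delta<0$.*

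The lower bounds hold even if the rule knows the instance and its best iterate is selected in hindsight. The rules in the upper bounds use only the problem constants and the sets $\mathcal P_t$.

For the diminishing learning rates considered in [2], we can also identify the residual error. Let $\mathcal C$ be the compact convex set of means $\mathbb E\beta(\mathcal P_t)$, where $\beta(\mathcal P)$ is any probability vector supported on $\mathcal P$. Define $\chi^2=\min_{\beta\in\mathcal C}\sum_k(\beta_k-\alpha_k)^2/\alpha_k$.

**Proposition 1** (Residual error)**.** *Let Assumptions 1–4 hold and $\delta<0$, so that $\chi>0$. There is an instance on which every averaging rule with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$ satisfies $\liminf_t\|w_t-w^*\|\ge\zeta\chi/\mu$ almost surely. Conversely, on every instance an averaging rule reaches distance $\zeta\chi/\mu+\varepsilon$ in $O(\varepsilon^{-2})$ rounds with probability at least $3/4$.*

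### B. Discussion

*a) What the pseudo-gradient step provides:* In `UPGA-PL`, the total weight of a round depends on who was heard. An averaging rule commits to that total in advance. When $\delta<0$, it can approach $w^*$ only during an atypical run of rounds. Our lower bounds do not cover servers that skip or rescale nonempty rounds, use negative weights, or give clients different learning rates.

*b) The exponent 3/2:* The following heuristic guides both proofs. A ledger excursion of size $x$ leaves an error of order $x^2$ even after it is repaid, so stakes must stay below $\sqrt\varepsilon$. Over $n$ base rounds, the ledger leaves a band of width $\varepsilon$ about $1/(n\varepsilon^2)$ times. A fair gamble started at $\varepsilon$ reaches $\sqrt\varepsilon$ with probability about $\sqrt\varepsilon$. All the gambles are therefore likely to succeed once $n\gtrsim\varepsilon^{-3/2}$.

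*c) One local step:* With $E=1$ and exact gradients, a lossless round of `DMA-PL` is a gradient step on $F$. Waiting for a long streak of such rounds takes $O(\varepsilon^{-r})$ rounds. When $\delta<0$, Theorem 1 says that no averaging rule has a better exponent.

## IV. Examples

*a) The channel of [2]:* Those experiments use ten clients in two groups, with loss probabilities $0.1$ and $0.9$. Take five clients per group and equal weights. The weak group has weight $0.5$ but is heard with probability about $1-0.9^5\approx0.41$. Thus $\delta\approx-0.09$ and $\chi\approx0.18$. On this channel, no choice of weights gives model averaging the guarantee of `UPGA-PL`.

*b) One unreliable client:* Take two equally weighted clients with $p_1=0$, $0<p_2<1$, $E\ge2$, and exact gradients. Then $\delta=1/2-p_2$. As $p_2$ crosses $1/2$, the complexity moves from $\Theta(\varepsilon^{-1})$ through $\Theta(\varepsilon^{-3/2})$ to $\exp(\Theta(1/\varepsilon))$.

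*c) SGD with replacement:* Let $E=1$, $\sigma=0$, and $\mathcal P_t=\{k\}$ with probability $\alpha_k$. An averaging rule is then SGD with step sizes chosen before each draw. The channel is critical, and it is simply critical for $K=2$. Our server can tell from its ledger whether a run succeeded, so it can restart after a failure and set $\eta_t=0$ after a success. For $K=2$ and a given horizon $T$, allowing $O(\log T)$ runs yields mean squared error $O((\log T/T)^{4/3})$, while Theorem 1 gives $\Omega(T^{-4/3})$. For comparison, the known lower bound for strongly convex SGD with step sizes fixed in advance is $\Omega(1/T)$ [12].

## V. Conclusions

For iid losses and a common bounded learning rate, a Hall condition decides whether model averaging can match pseudo-gradient aggregation on strongly convex problems with stochastic gradients. With exact gradients, the threshold has its own convergence exponent, which adaptive learning rates attain.

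We have not determined the exact-gradient exponent on all critical channels that are not simply critical. For $\pi=0$ it lies in $[3/2,2)$, and SGD on three functions is the simplest open case. We have also not optimized the dependence on $K$, $\delta$, or $L/\mu$.

## Appendix

The symbols $c,C$ denote positive constants that may change between lines. One-step expectations are conditional on the past and on $\eta_t$.

### A. Proof of the Lower Bounds

Fix $\bar\mu\in(\mu,L)$. Put $\omega=\frac13\min\{\bar\mu-\mu,L-\bar\mu\}$ and $a=\zeta/(\sqrt2\bar\mu)$. For $w=(x,y)\in\mathbb R^K\times\mathbb R$, define

$$F_k(w)=\frac{\bar\mu}2\|w\|^2-\omega\,y\|w\|-\bar\mu a\langle e_k-\alpha,x\rangle,\qquad w_1=(0,R).\tag{5}$$

The function $y\|w\|$ is continuously differentiable, and its Hessian has norm at most $3$ away from the origin. Hence Assumption 1 holds. Since $\nabla F(0)=0$, we have $w^*=0$, and Assumption 3 follows from $\|e_k-\alpha\|\le\sqrt2$.

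Run any averaging rule with exact gradients. Put

$$s_t=1-(1-\eta_t\bar\mu)^E\le\bar s:=1-(1-\bar\eta\bar\mu)^E<1.$$

Starting from $z_1=0$ and $\Phi_1=1$, define

$$z_{t+1}=(1-s_t)z_t+s_t(\beta_t-\alpha),$$

$$\Phi_{t+1}=(1-s_t)\Phi_t+s_t\|z_t\|+s_t^2\big(\|\beta_t-\alpha\|^2+\mathbf 1_{E\ge2}\big).\tag{6}$$

By induction, $\|z_t\|\le\sqrt2$ and $\Phi_t\le5$.

Let $\mathcal L_t$ be the event $\mathcal P_t\ne\mathcal K$ if $E=1$, and the sure event if $E\ge2$. It has probability $1-\pi$. On $\mathcal L_t$, the last bracket in (6) is at least $c_0:=\alpha_{\min}^2$.

**Lemma 1.** *For all $t$, $\|z_t\|^2\le3\Phi_t$ and $\|w_t\|\ge c\max\{\Phi_t,\|z_t\|\}$.*

*Proof.* Drop the index $t$, mark the next round's values by primes, and put $q=1-\eta\bar\mu$. A local step of client $k$ maps $(x,y)$ to $(x^+,y^+)$, where

$$x^+=qx+(1-q)a(e_k-\alpha)+\eta\omega\frac{yx}{\|w\|},\qquad y^+\ge qy+\eta\omega\|w\|.$$

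Accompany it by $z^+=qz+(1-q)(e_k-\alpha)$. Then

$$\|x^+-az^+\|\le q\|x-az\|+\eta\omega\|w\|,$$

so local steps preserve the inequality $\|x-az\|\le y$. Convex combinations also preserve it, and averaging the local copies of $z$ after $E$ steps gives $z'$. The inequality holds initially. Consequently, at all local and global iterates,

$$a\|z\|\le\|x\|+y\le\sqrt2\|w\|.\tag{7}$$

Substitute (7) into the bound for $y^+$ and unroll the local steps. If $E\ge2$, the first two local copies of $z$ satisfy $\|z\|+\|z^+\|\ge\eta\bar\mu\,\alpha_{\min}$. Since $\eta\bar\mu\ge s/E$ and $q^{E-1}\ge1-\bar s$, we obtain

$$y'\ge(1-s)y+c\big(s\|z\|+s^2\mathbf 1_{E\ge2}\big).\tag{8}$$

Expanding the square in the recursion for $z$ gives

$$-5s\|z\|\le\|z'\|^2-(1-s)\|z\|^2-s^2\|\beta-\alpha\|^2\le3s\|z\|.$$

The right inequality proves $\|z_t\|^2\le3\Phi_t$ by induction. The left inequality and (8) prove $\Phi_t\le Cy_t+\|z_t\|^2$ by induction. Together with (7) and $\|z_t\|\le\sqrt2$, this gives $\Phi_t\le C\|w_t\|$. □

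When $\delta\le0$, let $S$ attain the margin and put

$$u_t=-z_t(S),\qquad \xi_t=\alpha(S)-\mathbf 1\{\mathcal P_t\cap S\ne\emptyset\}.$$

Because $\beta_t$ is supported on $\mathcal P_t$,

$$u_{t+1}\ge(1-s_t)u_t+s_t\xi_t,\qquad\mathbb E\xi_t=|\delta|,\qquad\alpha_{\min}\le|\xi_t|\le1.\tag{9}$$

**Lemma 2.** *Let $\gamma>0$ satisfy $\pi(1-\bar s)^{-\gamma}<1$. Assume also $\gamma\le1$ if $\delta>0$, and $\gamma\le3/2$ if $\delta=0$. Then $\mathbb P(\min_{t\le T}\Phi_t\le\varepsilon)\le CT\varepsilon^\gamma$.*

*Proof.* Define

$$H(u,\Phi)=u+\sqrt{u^2+\Phi^2},\qquad W=\sqrt\Phi+\lambda H(u,\Phi),\qquad V=W^{-2\gamma}.$$

If $\delta>0$, take $\lambda=0$ and omit all terms involving $H$. Otherwise, $\lambda>0$ is a small constant.

The function $H$ is nonnegative, homogeneous of degree one, and nondecreasing in both arguments. It is convex and $2$-Lipschitz in $u$. Lemma 1 gives $H\le2|u|+\Phi\le C\sqrt\Phi$, so

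$$\sqrt\Phi\le W\le(1+C\lambda)\sqrt\Phi\le2\sqrt\Phi.\tag{10}$$

We claim that, for a small enough constant $\Phi_0$,

$$\mathbb E[V'/V]\le1+C\Phi^\gamma\qquad\text{whenever }\Phi\le\Phi_0.\tag{11}$$

*Large steps: $s\ge\sqrt\Phi$.* By (6),

$$\mathbb E(\Phi/\Phi')^\gamma\le\pi(1-s)^{-\gamma}+(1-\pi)(1-s+c_0s^2/\Phi)^{-\gamma}.$$

If $s\ge\Phi^{1/4}$, this is at most $\pi(1-\bar s)^{-\gamma}+(\sqrt\Phi/c_0)^\gamma$. Otherwise, it is at most

$$(1-\Phi^{1/4})^{-\gamma}\big[\pi+(1-\pi)(1+c_0)^{-\gamma}\big].$$

Both bounds have limits below one as $\Phi\to0$. By (10), $\mathbb E[V'/V]\le1$ for small $\lambda$ and $\Phi_0$.

*Small steps: $s<\sqrt\Phi$.* Put

$$X=\frac{s\|z\|+c_0s^2\mathbf 1_{\mathcal L}}{\Phi},\qquad Z=\frac\lambda W\Big[H\big((1-s)u+s\xi,(1-s)\Phi\big)-(1-s)H(u,\Phi)\Big].$$

Then $0\le X\le3$ and $|Z|\le2\lambda s/\sqrt\Phi$. Also,

$$\sqrt{\Phi'}\ge\sqrt\Phi\,\sqrt{1-s+X}\ge\sqrt\Phi\,(1-s+X/3).$$

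By (9), (10), and the monotonicity of $H$, for any $\vartheta\in(0,1/6]$,

$$W'/W\ge1+Y,\qquad Y:=-s+\vartheta X+Z.$$

For small $\vartheta,\lambda,\Phi_0$ we have $|Y|\le1/2$. Hence $(1+Y)^{-2\gamma}\le1-2\gamma Y+C_\gamma Y^2$, where

$$Y^2\le3s^2+9\vartheta^2X+12\lambda^2s^2/\Phi.$$

Note that $\mathbb EX=s\|z\|/\Phi+(1-\pi)c_0s^2/\Phi$. Choosing first $\vartheta$, then $\lambda$, then $\Phi_0$ small enough to absorb the quadratic terms gives

$$\mathbb E[V'/V]\le1+\gamma\big(3s-\vartheta\,\mathbb EX-2\,\mathbb EZ\big).\tag{12}$$

If $\delta>0$, the bracket is at most $3s-cs^2/\Phi\le C\Phi$. This proves (11), since $\gamma\le1$.

Now let $\delta\le0$. Write $Z=(\lambda/W)(sH_u\xi+B)$, where $H_u=1+u/\sqrt{u^2+\Phi^2}\ge0$ and the Taylor remainder $B$ is nonnegative by convexity. Thus $\mathbb EZ\ge0$. If $\|z\|\ge3\Phi/\vartheta$, the bracket in (12) is nonpositive.

Otherwise $|u|\le C\Phi$, so $H_u\ge c$. Moreover, the second derivative of $H(\cdot,(1-s)\Phi)$ is at least $c/\Phi$ within distance $\Phi$ of $(1-s)u$. Since $|\xi|\ge\alpha_{\min}$, this gives $B\ge c\min\{s,s^2/\Phi\}$. The bracket is therefore at most

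$$3s-c\,\Phi^{-1/2}\big(|\delta|s+\min\{s,s^2/\Phi\}\big).$$

For small $\Phi_0$, this is nonpositive if $\delta<0$ or $s\ge\Phi$. In the remaining case $\delta=0$, and it equals $3s-cs^2\Phi^{-3/2}\le C\Phi^{3/2}$. This proves (11).

Since $V\le\Phi^{-\gamma}$, (11) gives $\mathbb EV'\le V+C$. The same inequality holds for $\Phi>\Phi_0$, because then $V'\le((1-\bar s)\Phi_0)^{-\gamma}$. Stop at the first time $\Phi_t\le\varepsilon$, or at $T$. The stopped value of $V$ has mean at most $1+CT$, and it is at least $(4\varepsilon)^{-\gamma}$ in the first case. Markov's inequality concludes. □

For the exponential bounds, define

$$A_t=\prod_{i<t}(1-s_i),\qquad U_t=1+\sum_{i<t}\frac{s_i^2}{A_{i+1}^2},\qquad Q_t=A_t^2U_t.$$

Thus $Q_1=1$ and $Q_{t+1}=(1-s_t)^2Q_t+s_t^2$. Since $Q_t$ is the sum of the squares of $t$ nonnegative numbers that add up to one, $1/t\le Q_t\le1$.

**Lemma 3.** *If $\delta<0$, then with probability at least $7/8$, all $t\le T$ satisfy $u_t\ge|\delta|-C\sqrt{Q_t\ln(2T)}$.*

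*Proof.* By (9),

$$u_t\ge|\delta|(1-A_t)+A_tM_t,\qquad M_t=\sum_{i<t}\frac{s_i}{A_{i+1}}(\xi_i-|\delta|).$$

Each coefficient is determined before $\mathcal P_i$ is drawn, and $\xi_i-|\delta|$ is centered and bounded by one. By Hoeffding's lemma, $\exp(-\lambda M_t-\lambda^2U_t/2)$ is a supermartingale for every $\lambda>0$. The maximal inequality with $\lambda=x/v$ gives

$$\mathbb P(\exists t:\ M_t\le-x,\ U_t\le v)\le e^{-x^2/(2v)}.$$

For $t\le T$, we have $1\le U_t\le(1-\bar s)^{-2T}$. Apply the bound with $v=2^i$ and $x=\Lambda2^{(i-1)/2}$ for $1\le i\le CT$. Outside an event of probability $CTe^{-\Lambda^2/4}$, we get $M_t\ge-\Lambda\sqrt{U_t}$ for all $t\le T$. Take $\Lambda=C\sqrt{\ln(2T)}$ and use $A_t\le\sqrt{Q_t}$. □

*Lower bounds in Theorem 1.* Lemmas 1 and 2 give $N(\varepsilon)\ge c\varepsilon^{-\gamma}$ for every $\gamma$ admissible in Lemma 2. If $\pi=0$, the condition $\pi(1-\bar s)^{-\gamma}<1$ is automatic. If $\pi>0$, it holds for any $\gamma<r$ once $\bar\mu$ is close enough to $\mu$. This proves all the polynomial bounds.

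If $\pi=0$, (6) gives $\Phi_t\ge c_0Q_t$. By Lemma 1, an iterate with $\|w_t\|\le\varepsilon$ has $u_t\le C\varepsilon$ and $Q_t\le C\varepsilon$. For $\delta<0$, on the event of Lemma 3, this forces $\ln(2T)\ge c/\varepsilon$. □

*Lower bounds in Theorem 2.* Append $D=4(KET)^2$ coordinates $v$, initially zero, and add $\bar\mu\|v\|^2/2$ to each function in (5). Each oracle call adds noise $\pm\sigma e_I$ in these coordinates, with a fair sign and a uniform index $I$. The coordinates $(x,y)$ obey the same recursions as before.

With probability at least $7/8$, all indices drawn in $T$ rounds are distinct. On that event, orthogonality and $\sum_k\beta_{t,k}^2\ge1/K$ give

$$\|v_{t+1}\|^2\ge(1-s_t)^2\|v_t\|^2+\eta_t^2\sigma^2/K.$$

Hence $\|v_t\|^2\ge c(Q_t-A_t^2)$. Since $\Phi_t\ge A_t$, Lemma 1 shows that the squared distance to the optimum is at least $cQ_t$. Accuracy $\varepsilon$ thus requires $Q_t\le C\varepsilon^2$, so $T\ge c\varepsilon^{-2}$. If $\delta<0$, Lemma 3 further gives $\ln(2T)\ge c\varepsilon^{-2}$. □

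### B. Proof of the Upper Bounds

Define the *cost* of the ledger (4) by $J_t=\sum_{i<t}h_i(\|d_i\|+h_i)$. The next lemma shifts the iterates by gradients at the optimum, as in analyses of random reshuffling [13].

**Lemma 4.** *With exact gradients, every averaging rule stays in a fixed ball around $w^*$ and satisfies*

$$\|w_t-w^*\|\le e^{-\mu\sum_{i<t}h_i}\|w_1-w^*\|+C(\|d_t\|+J_t).\tag{13}$$

*Suppose the rule depends only on the loss patterns. Conditionally on those patterns, the mean squared distance between its noisy and exact iterates is at most $\sigma^2\min\{\sum_{i<t}h_i^2,\ \bar\eta/\mu\}$.*

*Proof.* Put $g_k=\nabla F_k(w^*)$. Then $\|g_k\|\le G:=\zeta/\sqrt{\alpha_{\min}}$ and $\sum_k\alpha_kg_k=0$. A gradient step is $(1-\eta\mu)$-Lipschitz, so the ball of radius $\max\{R,G/\mu\}$ around $w^*$ is invariant.

Define

$$\tilde w_t=w_t+\sum_ld_{t,l}g_l,\qquad\tilde w^k_{t,j}=w^k_{t,j}+\sum_ld_{t,l}g_l+j\eta_tg_k.$$

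Then $\tilde w_{t+1}=\sum_k\beta_{t,k}\tilde w^k_{t,E}$ and $\tilde w^k_{t,j+1}=\tilde w^k_{t,j}-\eta_t(\nabla F_k(w^k_{t,j})-g_k)$. Evaluating this gradient at $\tilde w^k_{t,j}$ instead would give a contraction that fixes $w^*$. By smoothness,

$$\|\tilde w^k_{t,j+1}-w^*\|\le(1-\eta_t\mu)\|\tilde w^k_{t,j}-w^*\|+C\eta_t(\|d_t\|+h_t).$$

Iterating and averaging proves (13).

Finally, a local step changes the mean squared distance $m$ between noisy and exact iterates to at most $(1-\eta\mu)m+\eta^2\sigma^2$. Averaging preserves a common upper bound by convexity. Both bounds follow by induction. □

A *stage* starts with a zero ledger and has $2n$ base rounds of step $h=2/(\mu n)$, possibly separated by other rounds. Put $b=\mu\theta/12$. We first analyze the ledger without the cap on the learning rate.

**Lemma 5.** *For small $\theta$, there is a stage of expected length $O(n)$ whose total cost $J$ satisfies $\mathbb P(J>\theta)\le C\theta^{-\gamma}/n$, where:*

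1. *$\gamma=1$ if $\delta>0$;*
2. *$\gamma=2$ if $\delta\ge0$, using base rounds only;*
3. *$\gamma=3/2$ on a simply critical channel;*
4. *$\gamma\in[3/2,2)$ on any critical channel.*

*Proof.* We may assume $h\le b/2$, since otherwise the bound is trivial. For $d\in\mathbb R^K$, put $S_x=\{k:d_k\le x\}$. Then

$$\mathbb E\min_{k\in\mathcal P_t}d_k-\langle\alpha,d\rangle=-\int_{\mathbb R}\big(\rho(S_x)-\alpha(S_x)\big)\,dx.\tag{14}$$

The ledger sums to zero, so $\|d\|\le\sqrt K(\max_k d_k-\min_k d_k)$. For $\delta\ge0$, the greedy choice therefore gives

$$\mathbb E\|d_{t+1}\|^2\le\|d_t\|^2-\frac{2\delta}{\sqrt K}h_t\|d_t\|+2h_t^2.\tag{15}$$

*Cases 1 and 2.* Use greedy base rounds only. If $\delta>0$, summing (15) gives $\mathbb EJ\le Cnh^2\le C/n$. If $\delta\ge0$, it gives $\mathbb E\|d_t\|^2\le C/n$, and hence $\mathbb EJ^2\le C/n$. Apply Markov's inequality.

*Case 3.* Run Algorithm 1 and put $m_t=d_t(S)$. This is a martingale with conditional variance $\alpha(S)(1-\alpha(S))h_t^2$. A non-base round returns it to zero with probability at least $\alpha_{\min}$. Otherwise, the round multiplies it by a factor between $1$ and $1/\alpha_{\min}$. The expected length of the stage is therefore $O(n)$.

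Let $\psi(m)=\min\{|m|,m^2/b\}$. Its expectation is unchanged by a non-base round and grows by at most $h^2/b$ in a base round. Let $\tau$ be the first time $|m_t|\ge\sqrt\theta$, or the end of the stage. Then

$$\mathbb E\psi(m_\tau)\le\frac{2nh^2}{b}\le\frac C{n\theta},\qquad\mathbb P(|m_\tau|\ge\sqrt\theta)\le\frac C{n\theta^{3/2}}.\tag{16}$$

Up to time $\tau$ we have $|m_t|\le C\sqrt\theta$, and so $m_t^2\le C\sqrt\theta\,\psi(m_t)$. Consequently,

$$\mathbb E\sum_{t<\tau}h_t^2\le C\,\mathbb Em_\tau^2\le\frac C{n\sqrt\theta}.\tag{17}$$

Let $d^\perp$ be the orthogonal projection of $d$ onto the vectors that sum to zero on both $S$ and its complement. Then $\|d\|\le\|d^\perp\|+\sqrt2|m|$.

Step 3 of Algorithm 1 is the greedy choice for $d^\perp-M\mathbf 1_S$ with $M$ large. Apply (14) to this vector. The term $M\mathbf 1_S$ contributes nothing to the left side, because $S$ is tight. Every nonempty proper level set other than $S$ is strictly contained in $S$ or strictly contains it, so it is not tight. Thus $\mathbb E\langle d^\perp,\beta-\alpha\rangle\le-c\|d^\perp\|$, and

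$$\mathbb E\|d_{t+1}^\perp\|^2\le\|d_t^\perp\|^2-ch_t\|d_t^\perp\|+2h_t^2.$$

Summing and using (17) gives $\mathbb E\sum_{t<\tau}h_t\|d_t^\perp\|\le C/(n\sqrt\theta)$.

In non-base rounds, $|m_t|\le h_t$. Over the base rounds, $\sqrt2\sum h_t|m_t|\le2\sqrt2\,nhb\le\theta/2$. Hence $J_\tau$ is at most $\theta/2$ plus a nonnegative variable of mean at most $C/(n\sqrt\theta)$. Markov's inequality and (16) prove the claim.

*Case 4.* Use greedy base rounds while $\|d\|<b$. When this fails, begin an *episode* of repeated attempts to reset the ledger.

An attempt from $d$ lasts $K$ rounds. Its $k$-th round uses the step $\alpha_k\max_l(d_l/\alpha_l)-d_k\ge0$. It adopts the model of client $k$ if available, and any received model otherwise. With probability $\pi_0=\prod_k\rho(\{k\})$, all the wanted clients arrive, the ledger becomes zero, and the episode ends. The expected length of the stage is again $O(n)$.

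An attempt costs at most $C\|d\|^2$ and multiplies $\|d\|$ by at most a constant $B_0>1$. An episode starts with $\|d\|\le2b$, so its cost after $i$ attempts is at most $Cb^2B_0^{2i}$. Choose $\nu\in(0,1]$ with $B_0^\nu(1-\pi_0)<1$. The $(\nu/2)$-th moment of an episode's cost is then at most $Cb^\nu$.

Each episode reduces $\|d\|^2$ by at least $b^2$. By (15), the expected number of episodes is at most $4nh^2/b^2$. Base rounds cost at most $2nh(b+h)\le\theta/2$. Subadditivity of $x^{\nu/2}$ and Markov's inequality give $\mathbb P(J>\theta)\le C\theta^{\nu/2-2}/n$. □

*Upper bounds for $\delta\ge0$.* Suppose a stage starts within distance $2\varepsilon'$ of $w^*$, where $\varepsilon'\le R$. Take $\theta=c\varepsilon'$. The server abandons the run if the coming round would raise the cost above $\theta$. Every step actually used satisfies $h_t\le\sqrt\theta$, which respects the cap when $c$ is small.

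If $J\le\theta$, one of the last $n$ base rounds starts with $\|d_t\|\le\theta/(nh)=\mu\theta/2$. End the stage at the first such round. With exact gradients, (13) bounds the error by

$$2e^{-2}\varepsilon'+C\theta\le3\varepsilon'/4.$$

With noise, use Case 2. By Lemma 4, noise adds more than $\varepsilon'/4$ with probability at most $C/(n\varepsilon'^2)$. In either setting, the stage reaches accuracy $\varepsilon'$ except with probability $C(\varepsilon')^{-\gamma}/n$.

Run stages with targets $\varepsilon_j=2^j\varepsilon$, from the least $j\ge0$ with $2\varepsilon_j\ge R$ down to $j=0$. Take

$$n_j=\lceil C_1\,2^{j/2}\varepsilon_j^{-\gamma}\rceil.$$

For large $C_1$, the failure probabilities sum to at most $1/16$. Since $\gamma\ge1$, the expected total length is $O(\varepsilon^{-\gamma})$. Markov's inequality gives $N(\varepsilon)=O(\varepsilon^{-\gamma})$.

*Upper bounds for $\delta<0$.* Consider a stage of $n$ cycles through the clients, where client $k$ is used alone with step $2\alpha_k/(\mu n)$. If every wanted client arrives, the cost is $O(1/n)$ and the final ledger is zero. Chaining these stages as above gives a fixed schedule of length $\ell=O(\varepsilon^{-1})$ with exact gradients, or $\ell=O(\varepsilon^{-2})$ with noise.

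When a wanted client is missing, adopt any received model and restart the whole schedule. By Lemma 4, conditionally on the loss patterns, the successful attempt starts within a constant distance of $w^*$ with probability at least $15/16$. Design the schedule for that distance. Each attempt completes with probability at least $(\min_k\rho(\{k\}))^\ell$, so $N(\varepsilon)\le e^{O(\ell)}$.

*Upper bound for $\pi>0$ and $\sigma=0$.* Run `DMA-PL` with $\eta_t=\bar\eta$. Its iterates are bounded, and each lossless round contracts the error by $1-\bar\eta\mu$. A streak of

$$\ell=\left\lceil\frac{\ln(C/\varepsilon)}{-\ln(1-\bar\eta\mu)}\right\rceil$$

lossless rounds therefore gives accuracy $\varepsilon$. Its expected waiting time is $(\pi^{-\ell}-1)/(1-\pi)=O(\varepsilon^{-r})$. Taking the better of this rule and the preceding ones completes Theorems 1 and 2. □

### C. Proof of Proposition 1

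Every $\beta\in\mathcal C$ satisfies $\beta(S)\le\rho(S)$, so $\delta<0$ implies $\chi>0$. Let $\beta^*$ attain the minimum defining $\chi$. Take $w_1=0$, exact gradients, and the scalar objectives

$$F_k(w)=\frac\mu2(w-a_k)^2,\qquad a_k=\frac{\zeta}{\mu\chi}\Big(\frac{\beta_k^*}{\alpha_k}-1\Big).$$

Then $w^*=0$ and Assumption 3 holds. First-order optimality of $\beta^*$ gives

$$\mathbb E\min_{k\in\mathcal P_t}a_k=\min_{\beta\in\mathcal C}\sum_k\beta_ka_k=\sum_k\beta^*_ka_k=\frac{\zeta\chi}{\mu}.$$

Put $s_t=1-(1-\eta_t\mu)^E$. Every averaging rule satisfies $w_t\ge x_t$, where $x_1=0$ and

$$x_{t+1}=(1-s_t)x_t+s_t\min_{k\in\mathcal P_t}a_k.$$

The quantity $X_t=(x_t-\zeta\chi/\mu)^2$ obeys $\mathbb EX_{t+1}\le X_t-s_tX_t+Cs_t^2$. By the Robbins–Siegmund theorem [14], almost surely on $\{\sum_ts_t^2<\infty\}$, the sequence $X_t$ converges and $\sum_ts_tX_t<\infty$. Since $\sum_ts_t=\infty$, the limit is zero. This proves the lower bound.

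For the converse, Cauchy–Schwarz gives $\|\sum_k\beta_k^*\nabla F_k(w^*)\|\le\zeta\chi$ on any instance. The minimizer of $\sum_k\beta_k^*F_k$ is therefore within $\zeta\chi/\mu$ of $w^*$. Run the stages of Case 2 with $\beta^*$ in place of $\alpha$. Their analysis needs only $\beta^*(S)\le\rho(S)$, a bounded initial distance, and bounded client gradients at the new minimizer. All three conditions hold. □
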